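# A short proof of the functional central limit theorems for stick-breaking priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorems and functional central limit theorems of Hu and Zhang for stick-breaking priors with a large parameter. It covers general iid stick-breaking weights, the Poisson-Dirichlet process, the normalized inverse Gaussian process, the normalized generalized gamma process and the generalized Dirichlet process. The weights enter only through the sums of their squares and of their fourth powers. Tightness comes from Doob's inequality on a single grid, without chaining or entropy. For iid weights, one moment condition replaces the two infinite families of conditions assumed before.

## 1. Introduction

The Dirichlet process of Ferguson (1973) is the basic prior of Bayesian nonparametrics. Sethuraman (1994) showed that it puts masses, obtained by repeatedly breaking a unit stick, at iid locations. Other rules for breaking the stick give many of the priors now in use. They usually carry a parameter $a$ and concentrate around a base measure $H$ as $a\to\infty$. It is natural to ask whether the fluctuations are those of a Brownian bridge.

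Let us review the answers closest to this paper. James (2008) treats the Dirichlet and Poisson-Dirichlet processes, with $a$ in an arithmetic progression. He splits the process into iid pieces, and then applies a functional limit theorem for measure-like processes and the multiplier central limit theorem in Banach spaces. Franssen and van der Vaart (2022) also treat the Poisson-Dirichlet process, relying on central limit theorems under entropy conditions. Both works allow larger index classes than the quadrants considered here. Al Labadi and Zarepour (2013) study the normalized inverse Gaussian process on the line. Al Labadi and Abdelrazeq (2017) study processes with known finite dimensional distributions.

Hu and Zhang (2022) prove the central limit theorem, and the functional central limit theorem in $D(\mathbb R^d)$, for five families of priors. These are their Theorems 4.4 and 4.15 (we use the numbering of the 2020 arXiv version). For four families they estimate the joint moments of all orders and match them combinatorially with Gaussian moments. This involves hypergeometric, Bessel and Whittaker functions. For the fifth they expand a Lauricella density by Laplace's method. Tightness is deduced from the moment criterion of Bickel and Wichura (1971).

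Our purpose is to prove both theorems by one elementary argument. Write $P=\sum_i w_i\delta_{\theta_i}$ and $S_p=\sum_i w_i^p$. The argument has three parts.

1. *(For any weights.)* Both limit theorems hold if $S_2/\mathbb ES_2\to1$ and $S_4/(\mathbb ES_2)^2\to0$ in probability. We use a Taylor expansion and Doob's inequality.
2. *(For iid stick-breaking weights.)* The two limits follow by removing the first piece of the stick.
3. *(For the other four processes.)* The two limits follow from the law of large numbers, by the same few lines for all four.

The individual devices are classical. Conditions on random weights of the above kind are familiar from the weighted bootstrap (Mason and Newton, 1992; Præstgaard and Wellner, 1993). Removing the first piece is the idea of Sethuraman (1994), used for general iid weights by Hjort (2000). Symmetrization is standard (van der Vaart and Wellner, 1996, Section 2.3). Applying Doob's inequality coordinate by coordinate to obtain tightness goes back to Wichura (1969). For Poisson-Dirichlet weights, finer results on $S_p$ are in Joyce, Krone and Kurtz (2002) and Handa (2009). Our contribution is to combine these devices so that neither the moment calculus nor an empirical process limit theorem is needed.

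Section 2 recalls the processes and states the two published facts that we quote. Section 3 contains three moment results, and Section 4 contains the limit theorems. Section 5 concludes. The proofs of the moment results and of the general theorem are in Section 6.

## 2. Preliminary Notations

### 2.1. Definitions

Let $H$ be a nonatomic probability measure on a Polish space $(\mathbb X,\mathcal X)$.

**Definition 2.1.** A *stick-breaking process* with base measure $H$ is a random probability measure
$$
P=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad w_i=v_i\prod_{j<i}(1-v_j).
$$
Here the $\theta_i$ are iid with law $H$. The stick-breaking weights $v_i\in[0,1]$ are independent of $(\theta_i)$, their joint law depends on $a>0$, and $\sum_iw_i=1$ almost surely.

We write $P\sim\mathrm{DPG}(g_a,H)$ if the $v_i$ are iid with law $g_a$ and $\mathbb Ev_1>0$. For $b\in(0,1)$, we write $P\sim\mathrm{PDP}(a,b,H)$ if the $v_i$ are independent and $v_i\sim\mathrm{Beta}(1-b,a+ib)$. This is the Poisson-Dirichlet process.

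The remaining families are the normalized inverse Gaussian process $\text{N-IGP}(a,H)$, the normalized generalized gamma process $\mathrm{NGGP}(\sigma,a,H)$ with $\sigma\in(0,1)$, and the generalized Dirichlet process $\mathrm{GDP}(a,r,H)$ with $r$ a positive integer. The parameters $b,\sigma,r$ are fixed.

These three families and PDP share one construction. Let $\Pi$ be a Poisson point process on $(0,\infty)^2$ with intensity $du\,\rho(x)\,dx$. Let $\gamma$ be an independent gamma subordinator, so that $\gamma(t)\sim\mathrm{Gamma}(t,1)$. Choose $\rho$ and $L$ as follows.

| Process | $\rho(x)$ | $L(a)$ |
|---|---|---|
| $\text{N-IGP}(a,H)$ | $(2\pi)^{-1/2}x^{-3/2}e^{-x/2}$ | $a$ |
| $\mathrm{NGGP}(\sigma,a,H)$ | $\sigma x^{-1-\sigma}e^{-x}/\Gamma(1-\sigma)$ | $a$ |
| $\mathrm{GDP}(a,r,H)$ | $x^{-1}\sum_{j=1}^re^{-jx}$ | $a$ |
| $\mathrm{PDP}(a,b,H)$ | $b\,x^{-1-b}e^{-x}/\Gamma(1-b)$ | $\gamma(a/b)$ |

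**Proposition 2.2.** *Fix $a>0$, and let $J_1\ge J_2\ge\cdots$ be the $x$-coordinates of the points $(u,x)\in\Pi$ with $u\le L(a)$. For each process in the table, the decreasing rearrangement of $(w_i)$ has the law of $(J_i/\sum_jJ_j)_{i\ge1}$.*

For the first three rows this is the original construction of the process. The densities that Hu and Zhang take as definitions were derived from it by Favaro, Lijoi and Prünster (2012), Favaro et al. (2016), and Lijoi, Mena and Prünster (2005), respectively. The last row is Proposition 21 of Pitman and Yor (1997). All four are exact identities at fixed $a$.

**Definition 2.3.** The *Brownian bridge* $B_H^o$ is the centered Gaussian process indexed by $\mathcal X$ with covariance $H(A\cap B)-H(A)H(B)$.

When $\mathbb X=\mathbb R^d$, put $(-\infty,t]=\prod_k(-\infty,t_k]$, and identify a set function $\nu$ with the function $\nu(t)=\nu((-\infty,t])$. Let $\ell^\infty(\mathbb R^d)$ be the space of bounded functions with the supremum norm. Weak convergence in this space is understood, as usual, with outer expectations.

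Let $D(\mathbb R^d)$ be the space of functions that are continuous from above and have limits in all quadrants, with the Skorohod topology (Bickel and Wichura, 1971). We only use the fact that uniform convergence implies Skorohod convergence.

The second fact that we quote is the basic description of weak convergence in $\ell^\infty$.

**Proposition 2.4** (van der Vaart, 1998, Theorem 18.14). *A sequence $Y_n$ converges weakly in $\ell^\infty(T)$ to a tight limit if and only if its finite dimensional distributions converge and, for all $\epsilon,\delta>0$, there is a finite partition $T=\bigcup_jT_j$ such that*
$$
\limsup_n\ \mathbb P^*\Big(\max_j\sup_{s,t\in T_j}|Y_n(s)-Y_n(t)|\ge\epsilon\Big)\le\delta .
$$

All suprema below are measurable, by right continuity.

### 2.2. Notations

Put
$$
S_p=\sum_iw_i^p,\qquad \mu=\mathbb ES_2 .
$$
Conditioning on the weights gives $\mathbb EP(A)=H(A)$ and $\operatorname{Var}P(A)=\mu H(A)(1-H(A))$. The quantities to be studied are therefore
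$$
Q_{H,a}=\frac{P-H}{\sqrt\mu},\qquad D_a(A)=\frac{Q_{H,a}(A)}{\sqrt{H(A)(1-H(A))}}\quad(0<H(A)<1).
$$
It is easier to work with the self-normalized process
$$
Z=\frac{P-H}{\sqrt{S_2}}=\sum_ic_i(\delta_{\theta_i}-H),\qquad c_i=\frac{w_i}{\sqrt{S_2}},
$$
so that $Q_{H,a}=\sqrt{S_2/\mu}\;Z$. Since $\sum_ic_i^2=1$,
$$
\mathbb E\sum_ic_i^4\le\mathbb E\sum_ic_i^3\le\varepsilon_a,\qquad\text{where }\varepsilon_a=\mathbb E\max_ic_i. \tag{2.1}
$$
Our condition on the weights is that, as $a\to\infty$,
$$
S_2/\mu\to1\quad\text{and}\quad S_4/\mu^2\to0\quad\text{in probability}. \tag{W}
$$
Because $\max_ic_i^4\le S_4/S_2^2\le1$, bounded convergence shows that (W) implies $\varepsilon_a\to0$.

Finally, for a finite signed measure $\nu$ on $\mathbb R^d$ and a Borel set $A$, let
$$
\|\nu\|_A=\sup_{t\in\mathbb R^d}|\nu(A\cap(-\infty,t])|.
$$

## 3. Moment results

The first two propositions verify (W). The third will give tightness. No moment of order above four appears.

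**Proposition 3.1.** *Let $P\sim\mathrm{DPG}(g_a,H)$. Put $m_p=\mathbb Ev_1^p$ and $\eta_a=m_1m_4/m_2^2$. Then*
$$
\mathbb E(S_2/\mu-1)^2\le8\eta_a,\qquad \mathbb ES_4/\mu^2\le4\eta_a .
$$
*In particular, (W) holds if $\eta_a\to0$.*

**Proposition 3.2.** *Let $P$ be one of the four processes of Proposition 2.2, and put $\kappa_p=\mathbb EL(1)\int_0^\infty x^p\rho(x)\,dx$. Then $a\mu\to\kappa_2/\kappa_1^2$ as $a\to\infty$, and (W) holds.*

**Proposition 3.3.** *For every stick-breaking process on $\mathbb R^d$ and every Borel set $A$,*
$$
\mathbb E\|Z\|_A^4\le C_d\,H(A)\big(H(A)+\varepsilon_a\big),\qquad C_d=48\,(4/3)^{4d}.
$$

## 4. Main results

### 4.1. A general limit theorem

**Theorem 4.1.** *Let $P$ be a stick-breaking process satisfying (W). Then the following hold as $a\to\infty$.*

*(i) (Central limit theorem) If $A_1,\dots,A_n\in\mathcal X$ are disjoint and $0<H(A_j)<1$, then*
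$$
(D_a(A_1),\dots,D_a(A_n))\xrightarrow{d}N(0,\Sigma),
$$
*where $\Sigma_{jj}=1$ and*
$$
\Sigma_{jk}=-\sqrt{\frac{H(A_j)H(A_k)}{(1-H(A_j))(1-H(A_k))}}\qquad(j\ne k).
$$

*(ii) (Functional central limit theorem) If $\mathbb X=\mathbb R^d$, then $Q_{H,a}\to B_H^o$ weakly in $\ell^\infty(\mathbb R^d)$, and weakly in $D(\mathbb R^d)$ for the Skorohod topology.*

### 4.2. The five families of priors

**Theorem 4.2.** *Let $P\sim\mathrm{DPG}(g_a,H)$ and assume that*
$$
\lim_{a\to\infty}\frac{\mathbb E[v_1]\,\mathbb E[v_1^4]}{(\mathbb E[v_1^2])^2}=0. \tag{4.1}
$$
*Then (i) and (ii) of Theorem 4.1 hold.*

*Proof.* Combine Proposition 3.1 and Theorem 4.1. ∎

**Remark 4.3.** Theorem 4.4 of Hu and Zhang assumes that $m_{n+1}/m_n\to0$ for all $n$. It also assumes that
$$
m_1^{p/2-k}\,m_{p_1}\cdots m_{p_k}\big/m_2^{p/2}\to0
$$
whenever all $p_j\ge2$ and $p=p_1+\dots+p_k>2k$. Condition (4.1) is the single case $k=1$, $p_1=4$. So Theorem 4.2 contains their theorem.

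The inclusion is strict. For $a>1$, let $v_1$ be uniform on $(0,1)$ with probability $a^{-4}$, and uniform on $(0,1/a)$ otherwise. Then $\eta_a=O(1/a)$, while $m_5/m_4\to5/12$.

**Corollary 4.4.** *Statements (i) and (ii) hold if the $v_i$ are iid $\mathrm{Beta}(\alpha_a,a)$ with $\alpha_a/a\to0$. The case $\alpha_a=1$ is the Dirichlet process.*

*Proof.* Writing $\alpha=\alpha_a$, we have
$$
\eta_a=\frac{(\alpha+2)(\alpha+3)(\alpha+a+1)}{(\alpha+1)(\alpha+a+2)(\alpha+a+3)}\le\frac{2(\alpha+3)}a\to0. \qquad ∎
$$

The next result contains Theorem 4.15 of Hu and Zhang.

**Theorem 4.5.** *Statements (i) and (ii) of Theorem 4.1 hold for $\mathrm{PDP}(a,b,H)$, $\text{N-IGP}(a,H)$, $\mathrm{NGGP}(\sigma,a,H)$ and $\mathrm{GDP}(a,r,H)$, for all $b,\sigma\in(0,1)$ and all positive integers $r$.*

*Proof.* Combine Proposition 3.2 and Theorem 4.1. ∎

**Remark 4.6.** For these four processes, in this order, Proposition 3.2 gives
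$$
\lim_{a\to\infty}a\mu=1-b,\qquad 1,\qquad \frac{1-\sigma}\sigma,\qquad \frac{\sum_{j\le r}j^{-2}}{(\sum_{j\le r}j^{-1})^2}.
$$
Proposition 3.4 of the arXiv version of Hu and Zhang states the third limit for $\sigma=1/m$, with the value $1$. This agrees with ours only for $\sigma=1/2$. The statement of their limit theorem is unaffected, since it is normalized by $\mu$ itself.

## 5. Concluding remarks

The proof of Theorem 4.1 does not use the stick-breaking form of the $w_i$. It applies to any random probability weights that are independent of the atoms. It also allows the marginals of $H$ to have atoms, which can happen for nonatomic $H$ when $d\ge2$.

The proof of Proposition 3.2 does not use the formula for $\rho$. It applies to every homogeneous normalized random measure with independent increments with intensity $a\rho(x)\,dx\,H(d\theta)$, provided that $\int\rho(x)\,dx=\infty$ and $\int(x+x^4)\rho(x)\,dx<\infty$.

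## 6. Supplemental Appendix

### 6.1. Proof of Proposition 3.1

Write $v=v_1$. Removing the first piece of the stick gives
$$
S_p=v^p+(1-v)^pS_p',
$$
where $S_p'$ is independent of $v$ and has the same law as $S_p\in[0,1]$. Hence $\mathbb ES_p=m_p/\mathbb E[1-(1-v)^p]$. Since $v\le1-(1-v)^p\le pv$, we get
$$
\mu\ge\frac{m_2}{2m_1},\qquad \mathbb ES_4\le\frac{m_4}{m_1}\le4\eta_a\mu^2 . \tag{6.1}
$$
This proves the second inequality.

For the first, write the identity with $p=2$ as
$$
S_2-\mu=\big[v^2-\mu v(2-v)\big]+(1-v)^2(S_2'-\mu).
$$
The two terms are orthogonal, because $S_2'-\mu$ is centered and independent of $v$. The bracket is a difference of nonnegative numbers, so its square is at most $v^4+4\mu^2v^2$. Also $\mathbb E(1-v)^4\le1-m_1$. Therefore
$$
\operatorname{Var}S_2\le m_4+4\mu^2m_2+(1-m_1)\operatorname{Var}S_2 .
$$
With (6.1), this gives $\operatorname{Var}S_2/\mu^2\le4\eta_a+4m_2/m_1$. Finally, Hölder's inequality gives $m_2^3\le m_1^2m_4$, which says that $m_2/m_1\le\eta_a$. ∎

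### 6.2. Proof of Proposition 3.2

For $p=1,2,4$, let
$$
T_p(a)=\sum_{(u,x)\in\Pi,\ u\le L(a)}x^p .
$$
By Proposition 2.2, for each $a$ the pair $(S_2,S_4)$ has the law of $\big(T_2(a)/T_1(a)^2,\ T_4(a)/T_1(a)^4\big)$.

Each $T_p$ is a subordinator run on the independent clock $L$. It is therefore nondecreasing, with stationary independent increments. Its mean is $a\kappa_p$, and $0<\kappa_p<\infty$ in every row of the table. The law of large numbers gives $T_p(a)/a\to\kappa_p$, so that
$$
aS_2\to\kappa_2/\kappa_1^2,\qquad a^2S_4\to0\qquad\text{in probability}. \tag{6.2}
$$
Thus (W) follows once we show that $a\mu\to\kappa_2/\kappa_1^2$.

Fatou's lemma and (6.2) give $\liminf a\mu\ge\kappa_2/\kappa_1^2$. For the upper bound, fix $0<\beta<\kappa_1$. The function $\lambda\mapsto\mathbb Ee^{\lambda(\beta-T_1(1))}$ equals $1$ at $0$, where its right derivative is $\beta-\kappa_1<0$. So it takes a value $q<1$ at some $\lambda>0$, and
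$$
\mathbb P(T_1(a)\le\beta a)\le\mathbb Ee^{\lambda(\beta a-T_1(a))}=q^a .
$$
On this event we use the bound $T_2(a)/T_1(a)^2\le1$. This yields
$$
a\mu\le\frac{a\,\mathbb ET_2(a)}{(\beta a)^2}+aq^a=\frac{\kappa_2}{\beta^2}+aq^a .
$$
Let $a\to\infty$, and then let $\beta\uparrow\kappa_1$. ∎

### 6.3. Proof of Proposition 3.3

Condition on the weights. By (2.1), it suffices to prove
$$
\mathbb E\Big\|\sum_ic_i(\delta_{\theta_i}-H)\Big\|_A^4\le C_d\Big(H(A)^2+H(A)\sum_ic_i^4\Big) \tag{6.3}
$$
for constants $c_i\ge0$ with $\sum_ic_i<\infty$ and $\sum_ic_i^2\le1$. The terms with $i>N$ change the norm by at most $\sum_{i>N}c_i$, so we may assume that the sum is finite.

**Step 1: Random signs.** Let $(\theta_i')$ be an independent copy of $(\theta_i)$. Let $(e_i)$ be iid uniform signs, independent of both. By Jensen's inequality, symmetry and the triangle inequality, the left side of (6.3) is at most
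$$
\mathbb E\Big\|\sum_ic_i(\delta_{\theta_i}-\delta_{\theta_i'})\Big\|_A^4
=\mathbb E\Big\|\sum_ie_ic_i(\delta_{\theta_i}-\delta_{\theta_i'})\Big\|_A^4
\le16\,\mathbb E\Big\|\sum_ie_ic_i\delta_{\theta_i}\Big\|_A^4 .
$$

**Step 2: Doob's inequality.** Fix the $\theta_i$, and let $\mathbb E_e$ denote expectation over the signs. Put $y_i=c_i\mathbf 1_A(\theta_i)$ and
$$
M(t)=\sum_ie_iy_i\mathbf 1\{\theta_i\le t\},\qquad M_k=\sup_{t_1,\dots,t_k}|M(t_1,\dots,t_k,\infty,\dots,\infty)| ,
$$
where $\le$ is meant coordinatewise. Thus $M_d=\|\sum_ie_ic_i\delta_{\theta_i}\|_A$ and $M_0=|\sum_ie_iy_i|$.

Fix $1\le k\le d$. Let $\mathcal G_u$ be generated by the signs $e_i$ for which the $k$-th coordinate of $\theta_i$ is at most $u$. For each $t_1,\dots,t_{k-1}$, the process
$$
u\mapsto M(t_1,\dots,t_{k-1},u,\infty,\dots,\infty)
$$
is a $(\mathcal G_u)$-martingale with finitely many steps. Only finitely many distinct martingales arise in this way. The maximum of their absolute values is a submartingale, with supremum $M_k$ and final value $M_{k-1}$. Doob's $L^4$ inequality gives $\mathbb E_eM_k^4\le(4/3)^4\,\mathbb E_eM_{k-1}^4$. Hence
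$$
\mathbb E_eM_d^4\le(4/3)^{4d}\,\mathbb E_e\Big(\sum_ie_iy_i\Big)^4\le3\,(4/3)^{4d}\Big(\sum_iy_i^2\Big)^2 .
$$
Now average over the $\theta_i$. By their independence,
$$
\mathbb E\Big(\sum_iy_i^2\Big)^2\le H(A)^2+H(A)\sum_ic_i^4 .
$$
Together with Step 1, this proves (6.3). ∎

### 6.4. Proof of Theorem 4.1

Recall that (W) implies $\varepsilon_a\to0$.

**Step 1: Finite dimensional distributions.** Take any $A_1,\dots,A_n\in\mathcal X$ and real numbers $u_1,\dots,u_n$. Put
$$
\xi=\sum_ku_k\big(\mathbf 1_{A_k}(\theta_1)-H(A_k)\big),\qquad \tau^2=\mathbb E\xi^2=\operatorname{Var}\sum_ku_kB_H^o(A_k).
$$
The variable $\xi$ is bounded and centered. Let $\varphi$ be its characteristic function. Both $\varphi(c)$ and $e^{-c^2\tau^2/2}$ equal $1-c^2\tau^2/2+O(c^3)$. So they differ by at most $Kc^3$ for $c\in[0,1]$, where $K$ does not depend on $a$.

We condition on the weights and use $\sum_jc_j^2=1$. Since $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$ for numbers in the closed unit disc, (2.1) gives
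$$
\Big|\mathbb Ee^{\mathrm i\sum_ku_kZ(A_k)}-e^{-\tau^2/2}\Big|
\le\mathbb E\Big|\prod_j\varphi(c_j)-\prod_je^{-c_j^2\tau^2/2}\Big|
\le K\varepsilon_a\to0 .
$$
Thus $(Z(A_k))_k$ converges in law to $(B_H^o(A_k))_k$. By Slutsky's lemma the same holds for $Q_{H,a}=\sqrt{S_2/\mu}\,Z$. For disjoint sets, dividing the $k$-th coordinate by $\sqrt{H(A_k)(1-H(A_k))}$ gives (i).

**Step 2: Oscillation on a grid.** Let $\mathbb X=\mathbb R^d$ and fix $m\ge2$. Let $F_k$ be the $k$-th marginal distribution function of $H$. Partition the $k$-th axis into the single points
$$
\inf\{x:F_k(x)\ge j/m\},\qquad 1\le j<m,
$$
and the open intervals that remain. To each such interval $I$ attach the *slab* $A=\{x\in\mathbb R^d:x_k\in I\}$. Every slab has $H(A)\le1/m$, and the sum of $H(A)$ over the slabs of all $d$ directions is at most $d$.

The product of these $d$ partitions divides $\mathbb R^d$ into finitely many cells. Let $\Delta$ be the supremum of $|Z(s)-Z(t)|$ over all pairs $s,t$ that lie in a common cell.

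Suppose first that such a pair differs only in coordinate $k$. Then $s_k$ and $t_k$ lie in one open interval, and the quadrants $(-\infty,s]$ and $(-\infty,t]$ coincide outside its slab $A$. Hence $|Z(s)-Z(t)|\le2\|Z\|_A$. For a general pair we change one coordinate at a time, and obtain $\Delta\le2d\max_A\|Z\|_A$. Proposition 3.3 now gives
$$
\mathbb E\Delta^4\le(2d)^4\sum_A\mathbb E\|Z\|_A^4\le16d^5C_d\Big(\frac1m+\varepsilon_a\Big).
$$
The corresponding oscillation of $Q_{H,a}$ is $\sqrt{S_2/\mu}\,\Delta$, and $\mathbb P(S_2>4\mu)\to0$. By Markov's inequality, for every $\epsilon>0$,
$$
\limsup_{a\to\infty}\mathbb P\Big(\sqrt{S_2/\mu}\,\Delta\ge\epsilon\Big)\le\Big(\frac2\epsilon\Big)^4\frac{16d^5C_d}{m}.
$$
The right side is arbitrarily small for large $m$. Step 1 and Proposition 2.4, applied along any sequence $a_n\to\infty$, show that $Q_{H,a}$ converges weakly in $\ell^\infty(\mathbb R^d)$ to a tight version of $B_H^o$.

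**Step 3: The Skorohod topology.** The bounded elements of $D(\mathbb R^d)$ form a closed subset of $\ell^\infty(\mathbb R^d)$. It contains the paths of $Q_{H,a}$, and hence, by the portmanteau theorem, almost every path of $B_H^o$.

Let $\Phi$ be a bounded Skorohod-continuous functional on $D(\mathbb R^d)$. On this closed subset $\Phi$ is continuous for the supremum norm. By Tietze's theorem its restriction has a bounded continuous extension to $\ell^\infty(\mathbb R^d)$. Step 2 then gives $\mathbb E\Phi(Q_{H,a})\to\mathbb E\Phi(B_H^o)$, which completes the proof of (ii). ∎
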